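# A Short Proof of the Regret Bounds for Optimally Confident UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of Lattimore's problem-dependent and worst-case regret bounds for the Optimally Confident UCB algorithm. The algorithm and noise model are unchanged, every $\alpha>2$ is covered, and the condition $\psi\ge2$ is relaxed to $\psi\ge1$. The proof summarises all suboptimal arms by one random variable that is independent of the optimal arm, and then bounds the expected regret by a constant times its mean.

## 1 Introduction

Most optimistic bandit algorithms are easy to analyse because each arm can be studied separately. The Optimally Confident UCB algorithm (OCUCB) of Lattimore (2015) is an exception. The exploration bonus of an arm shrinks while the other arms are played, so one must prove that the optimal arm is revisited before its bonus is gone.

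There are $K\ge2$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_i=\mu_1-\mu_i$. The $s$th pull of arm $i$ returns $\mu_i+\eta_{i,s}$. The noise terms are independent, identically distributed within each arm, and $1$-subgaussian, meaning that $\mathbb E e^{\lambda\eta_{i,s}}\le e^{\lambda^2/2}$ for all real $\lambda$. A strategy that plays arm $I_t$ in round $t$ has regret
$$R_\mu(n)=\mathbb E\sum_{t=1}^n\Delta_{I_t}.$$
For bounded gaps, UCB has regret $O(\sum_{i\ge2}\Delta_i^{-1}\log n)$ (Auer et al., 2002), and MOSS has the minimax optimal regret $O(\sqrt{nK})$ (Audibert and Bubeck, 2009). Lattimore (2015) showed that OCUCB matches the second bound while improving the first to
$$O\left(\sum_{i=2}^K\frac1{\Delta_i}\log_+\frac n{H_i}\right),\qquad H_i=\sum_{j=1}^K\min\left\{\frac1{\Delta_i^2},\frac1{\Delta_j^2}\right\},$$
where $\log_+x=\max\{1,\log x\}$ and $1/0=\infty$.

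His proof compares the pull counts of pairs of arms through a coupled induction. It uses implicitly defined confidence levels, a four-part failure event, sixteen lemmas and thirteen interdependent constants. He later analysed an anytime variant (Lattimore, 2016) and an asymptotically optimal strategy for Gaussian noise (Lattimore, 2018). Both use different indices, with confidence levels computed from the pull counts. I know of no other proof for OCUCB itself.

The proof given here has three lemmas and never compares two pull counts. Its main step is the inequality
$$t\le s+B\sqrt s,$$
which holds while the optimal arm has $s$ samples and its index has so far stayed a margin above $\mu_1$. Here $B$ is a *budget* determined by the rewards of the other arms. The same budget bounds the regret suffered under optimism, so one calculation serves both purposes.

Several ingredients are borrowed. The peeling argument, and the split of the regret according to how far the optimal index falls, follow Audibert and Bubeck (2009). Lattimore (2015) saw that $t$ must be controlled inductively in terms of $s$, using the slack in $\alpha>2$. Lattimore (2016) conditions on the other arms and integrates a tail whose exponent exceeds one. Bounding regret by surpluses clipped at the gaps is the viewpoint of Simchowitz and Jamieson (2019). Summing confidence widths by counting those above each level appears in Russo and Van Roy (2013). What I believe to be new is the use of the budget to bound the elapsed time, together with the count in Lemma 4 that produces $H_i$.

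## 2 Notation, Algorithm and Theorems

Write $\hat\mu_{i,s}$ for the average of the first $s$ rewards of arm $i$, and $T_i(t)$ for the number of its pulls strictly before round $t$.

> **OCUCB (Lattimore, 2015).** The inputs are $K,n,\alpha,\psi$. Pull every arm once. In rounds $t=K+1,\dots,n$, pull any arm maximising
> $$U_i(t)=\hat\mu_{i,T_i(t)}+\sqrt{\frac{\alpha}{T_i(t)}\log\frac{\psi n}{t}}.$$

In both theorems $C=C_0(\alpha)(1+\log\psi)$, where $C_0(\alpha)\ge1$ depends only on $\alpha$ and is given explicitly in Part 4 below.

**Theorem 1.** *Let $\alpha>2$, $\psi\ge1$ and $\Delta_K\le1$. Then OCUCB satisfies*
$$R_\mu(n)\le16C\sum_{i=2}^K\frac1{\Delta_i}\log_+\frac n{H_i}.$$

**Theorem 2.** *Under the same conditions, $R_\mu(n)\le6C\sqrt{nK}$.*

These are Theorems 1 and 2 of Lattimore (2015), who proves them for $\psi\ge2$ and remarks that $\psi>1$ is possible with more work. If $n<K$, both follow from $R_\mu(n)\le n$, so assume $n\ge K$.

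The only external result needed is Ville's inequality (Ville, 1939): a non-negative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$. Let $S_s$ be the partial sums of independent $1$-subgaussian variables. Then $\exp(\lambda S_s-\lambda^2s/2)$ is such a supermartingale, so
$$\mathbb P\left\{\exists s:\ \lambda S_s-\lambda^2s/2\ge z\right\}\le e^{-z}.\tag{1}$$
In particular, $\mathbb P\{S_s\ge sx\}\le e^{-sx^2/2}$ for fixed $s$ and $x>0$.

## 3 Proof of Theorem 1

Part 1 gives a concentration bound for the optimal arm, and Part 2 constructs the budget from the other arms. Part 3 shows that the optimal index stays high, and Part 4 collects the regret.

### Part 0: Setup

Let
$$\gamma=\min\{2,(\alpha/2)^{1/4}\},\qquad\varepsilon=(\gamma-1)/2,$$
so that $\gamma\in(1,2]$, $\varepsilon\in(0,1/2]$ and $\alpha\ge2\gamma^4$. Write $\Delta_{\min}$ for the smallest positive gap. For $x>0$ define
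$$d_i(x)=\max\{x,\Delta_i,\Delta_{\min}\},\qquad H(x)=\sum_{i=1}^K\frac1{d_i(x)^2},$$
and note that $H(\Delta_i)=H_i$ for $i\ge2$. The regret will be bounded in terms of
$$\Phi=\int_0^\infty H(x)\log\left(1+\frac n{H(x)}\right)dx.$$
Finally, count the rounds in which an arm other than the first is played with an inflated index:
$$N(x)=\#\left\{K<t\le n:\ I_t\ne1\ \text{ and }\ U_{I_t}(t)\ge\mu_{I_t}+\varepsilon\,d_{I_t}(x)\right\}.$$
The random function $N$ is non-increasing.

### Part 1: Concentration

Given real numbers $\ell,m>0$, define the non-increasing function
$$b(s)=\gamma\sqrt{\frac{2\ell+\log(m/s)}{s}}\quad\text{for }0<s\le m,\qquad b(s)=b(m)\quad\text{for }s>m.$$

**Lemma 3.** *With $c_\gamma=1+(1-\gamma^{-1/2})^{-1}$,*
$$\mathbb P\left\{\exists s\ge1:\ \hat\mu_{1,s}\le\mu_1-b(s)\right\}\le c_\gamma e^{-\gamma\ell}.$$

*Proof.* Let $S_s=s(\mu_1-\hat\mu_{1,s})$, and say that $s$ is a crossing if $S_s\ge s\,b(s)$.

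At a crossing $s>m$, the choice $\lambda=b(m)$ gives $\lambda S_s-\lambda^2s/2\ge m\,b(m)^2/2\ge\gamma\ell$.

For $k=0,1,\dots$ put $m_k=m\gamma^{-k}$ and $z_k=\gamma(\ell+\frac k2\log\gamma)$. At a crossing $s\in(m_{k+1},m_k]$,
$$S_s\ge\gamma\sqrt{m_{k+1}(2\ell+k\log\gamma)}=\sqrt{2m_kz_k},$$
so the choice $\lambda=\sqrt{2z_k/m_k}$ gives $\lambda S_s-\lambda^2s/2\ge z_k$.

By (1) and a union bound, a crossing exists with probability at most $e^{-\gamma\ell}+\sum_{k\ge0}e^{-z_k}\le c_\gamma e^{-\gamma\ell}$. ∎

### Part 2: The Budget

**Lemma 4.** *There is a random variable $B$, determined by the reward sequences of arms $2,\dots,K$, such that*

- *(a) $B\ge K+\int_0^\infty N(x)\,dx$, whatever the rewards of arm 1;*
- *(b) $B\ge\min\{ny,1/y\}$ for every $y\ge\Delta_{\min}$;*
- *(c) $\mathbb EB\le K+18\alpha\varepsilon^{-2}(1+\log\psi)\,\Phi$.*

*Proof.* Fix $x$ and abbreviate $d_i=d_i(x)$ and $H=H(x)$. Take a round $t$ counted by $N(x)$, and let $i=I_t$ and $s=T_i(t)$. Either the bonus or the estimation error of arm $i$ is at least $\varepsilon d_i/2$. Hence
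$$t\le H\qquad\text{or}\qquad s\le\frac{4\alpha}{\varepsilon^2d_i^2}\log_+\frac{\psi n}H\qquad\text{or}\qquad\hat\mu_{i,s}\ge\mu_i+\frac{\varepsilon d_i}2.$$
Different rounds give different pairs $(i,s)$, and $s\ge1$. So $N(x)$ is at most
$$M(x):=H+\frac{4\alpha H}{\varepsilon^2}\log_+\frac{\psi n}H+\sum_{i=2}^K\sum_{s=1}^n\mathbf 1\left\{\hat\mu_{i,s}\ge\mu_i+\frac{\varepsilon d_i}2\right\},$$
which does not involve the rewards of arm 1. Define
$$B=K+\int_0^\infty\min\{n,M(x)\}\,dx.$$
Then (a) holds because $N(x)\le\min\{n,M(x)\}$. Claim (b) holds because $M(x)\ge d_1(x)^{-2}\ge y^{-2}$ for all $x\le y$.

For (c), the double sum in $M(x)$ has mean at most $\sum_i\sum_{s\ge1}e^{-s\varepsilon^2d_i^2/8}\le8H/\varepsilon^2$. Therefore
$$\mathbb EM(x)\le9\alpha\varepsilon^{-2}(1+\log\psi)\,H\log_+(n/H).$$
Applying $\min\{z,\log_+z\}\le2\log(1+z)$ at $z=n/H$ gives
$$\mathbb E\min\{n,M(x)\}\le\min\{n,\mathbb EM(x)\}\le18\alpha\varepsilon^{-2}(1+\log\psi)\,H\log(1+n/H).$$
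Now integrate over $x$. ∎

### Part 3: Bounding the Optimal Index

Fix $\ell\ge1$ and set
$$y=\max\left\{\Delta_{\min},\ \frac{38\,\ell e^\ell B}n\right\},\qquad m=\frac{8\gamma^2\ell}{y^2}.$$
Let $b$ be the function of Part 1 for this $\ell$ and $m$, so that $b(m)=y/2$. Since $ny>B$, Lemma 4(b) gives $1/y\le B$. As $m\le32\ell/y^2$, it follows that
$$m+B\sqrt m\le\left(32\ell+\sqrt{32\ell}\right)\frac By\le\frac{38\,\ell B}y\le ne^{-\ell}.\tag{2}$$

The next lemma is deterministic. While the optimal index exceeds $\mu_1$ by a margin, every round spent on another arm uses up some of the budget. This limits the elapsed time, which keeps the bonus large enough to maintain the margin.

**Lemma 5.** *If $\hat\mu_{1,s}>\mu_1-b(s)$ for all $s\ge1$, then $U_1(t)\ge\mu_1-y/2$ for all $K<t\le n$.*

*Proof.* If $T_1(t)>m$, this holds because $b(m)=y/2$ and the bonus is non-negative. For rounds with $T_1(t)\le m$, I prove by induction on $t$ the stronger claim
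$$U_1(t)\ge\mu_1+2\varepsilon\,b(T_1(t)).\tag{3}$$
Let $s=T_1(t)\le m$ and $x=2b(s)$. Note that $x\ge y\ge\Delta_{\min}$ and $x\ge1/\sqrt s$.

Consider any round $t'$ with $K<t'<t$ (there is none when $t=K+1$). Since $T_1(t')\le s$ and $b$ is non-increasing, the induction hypothesis gives $U_1(t')\ge\mu_1+\varepsilon x$. If an arm $i\ne1$ was played in that round, then
$$U_i(t')\ge U_1(t')\ge\mu_i+\Delta_i+\varepsilon x\ge\mu_i+\varepsilon d_i(x),$$
so $t'$ is counted by $N(x)$.

The first $t-1$ rounds therefore consist of $s$ pulls of arm 1, the $K-1$ initial pulls of the other arms, and at most $N(x)$ further pulls. By monotonicity of $N$ and Lemma 4(a), $N(x)\le(B-K)/x\le(B-K)\sqrt s$. Using $1\le s\le m$ and then (2),
$$t\le s+K+N(x)\le s+B\sqrt s\le\sqrt{\frac sm}\left(m+B\sqrt m\right)\le\sqrt{\frac sm}\;ne^{-\ell}.$$
Hence $\log(\psi n/t)\ge\ell+\frac12\log(m/s)$. Because $\alpha\ge2\gamma^4$, the bonus of arm 1 is at least $\gamma\,b(s)$. Thus $U_1(t)\ge\mu_1+(\gamma-1)b(s)$, which is (3). ∎

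### Part 4: Regret Decomposition

Let $\hat R=\sum_{t=K+1}^n\Delta_{I_t}$, and suppose the hypothesis of Lemma 5 holds. There are two kinds of round.

- Rounds with $\Delta_{I_t}<y$ contribute nothing to $\hat R$ if $y=\Delta_{\min}$. Otherwise they contribute at most $ny=38\ell e^\ell B$.
- A round with $\Delta_{I_t}\ge y$ has $U_{I_t}(t)\ge\mu_1-y/2\ge\mu_{I_t}+\varepsilon\Delta_{I_t}$. It is thus counted by $N(x)$ for every $x\in(0,\Delta_{I_t}]$. Together these rounds contribute at most $\int_0^\infty N(x)\,dx\le B$.

So $\hat R\le39\ell e^\ell B$. Now condition on the $\sigma$-algebra $\mathcal G$ generated by the reward sequences of arms $2,\dots,K$. This fixes $B$ and $m$ without changing the law of the rewards of arm 1. Lemma 3 therefore gives
$$\mathbb P\left\{\hat R>39\,\ell e^\ell B\ \middle|\ \mathcal G\right\}\le c_\gamma e^{-\gamma\ell}\qquad\text{for all }\ell\ge1.$$
Summing over integer $\ell$ and using $\gamma>1$,
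$$\mathbb E[\hat R\mid\mathcal G]\le39B\left(e+c_\gamma\sum_{\ell=1}^\infty(\ell+1)e^{\ell+1-\gamma\ell}\right)\le\frac{39e\,c_\gamma}{(1-e^{1-\gamma})^2}\,B.$$
Take expectations, apply Lemma 4(c) and add the first $K$ rounds. This yields
$$R_\mu(n)\le\sum_{i=2}^K\Delta_i+C(K+\Phi),\qquad\text{with}\quad C_0(\alpha)=\frac{39e\,c_\gamma}{(1-e^{1-\gamma})^2}\cdot\frac{18\alpha}{\varepsilon^2}.\tag{4}$$

It remains to estimate the integral. Write $\Phi=\sum_{i=1}^K\Phi_i$, where
$$\Phi_i=\int_0^\infty\frac{\log(1+n/H(x))}{d_i(x)^2}\,dx,$$
and note that $\Phi_1=\Phi_2$. For $i\ge2$, substitute $x=\Delta_iz$ and put $w=\max\{1,z\}$. Then $d_i(x)=w\Delta_i$. Also $d_j(x)\le w\,d_j(\Delta_i)$ for every $j$, so $H(x)\ge H_i/w^2$. Hence
$$\Phi_i\le\frac1{\Delta_i}\int_0^\infty\frac{\log(1+n/H_i)+2\log w}{w^2}\,dz=\frac{2\log(1+n/H_i)+2}{\Delta_i}\le\frac6{\Delta_i}\log_+\frac n{H_i}.$$
Thus $\Phi\le12\sum_{i\ge2}\Delta_i^{-1}\log_+(n/H_i)$. Finally, $\Delta_K\le1$ implies $\sum_i\Delta_i\le K\le2\sum_{i\ge2}\Delta_i^{-1}$. Substituting these bounds into (4) proves Theorem 1. ∎

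## 4 Proof of Theorem 2

The map $h\mapsto h\log(1+n/h)$ is increasing and $H(x)\le K/x^2$. The substitution $x=z\sqrt{K/n}$ therefore gives
$$\Phi\le\sqrt{nK}\int_0^\infty\frac{\log(1+z^2)}{z^2}\,dz=\pi\sqrt{nK}.$$
Since $\sum_i\Delta_i\le K\le\sqrt{nK}$, inequality (4) gives $R_\mu(n)\le(2+\pi)C\sqrt{nK}$. ∎

## 5 Conclusions

Both guarantees for OCUCB follow from the single bound (4). The interaction between the arms is handled entirely by the induction in Lemma 5. I close with some comments on the assumptions.

**Large Gaps.** The proof of (4) does not use $\Delta_K\le1$, and $K\le\sum_{i\ge2}(\Delta_i+\Delta_i^{-1})$ always holds. So both theorems extend to arbitrary gaps with the additional term $2C\sum_i\Delta_i$.

**Several Optimal Arms.** The proof of (4) also does not use uniqueness of the optimal arm. With ties, Theorem 2 is unchanged. Theorem 1 holds with each additional optimal arm contributing the same term as the best suboptimal arm, since their integrals $\Phi_i$ coincide.

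**Constants.** The constant $C_0(\alpha)$ is $O((\alpha-2)^{-5})$ as $\alpha\downarrow2$ and $O(\alpha)$ as $\alpha\to\infty$. It is too large to guide tuning. Lattimore (2015) asked for a simple proof that also recommends practical parameter values, and the second half of that request is not addressed here.
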